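# The limit set in the law of the iterated logarithm for stochastic approximation procedures with arbitrary i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $d$-dimensional stochastic approximation procedures whose step lengths satisfy the regularity and stability conditions of Koval and Schwabe, together with $a_n\log(a_1+\dots+a_n)\to0$. For i.i.d. noise with an arbitrary law, we give a necessary and sufficient condition for the normalized error of a convergent procedure with negligible bias to be bounded, and we determine its set of limit points. This set can be larger than the Gaussian ellipsoid and need not be convex. For martingale difference noise with convergent conditional covariances we obtain the ellipsoid under a tail condition. In the i.i.d. case this condition is necessary for the Gaussian constant to be valid for all admissible drift matrices.

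*Keywords:* Stochastic approximation; Law of the iterated logarithm; Limit set; Large jumps

## 1. Introduction

Let the random vectors $X_n$ in $\mathbf R^d$ be generated by

$$X_n=X_{n-1}-a_n(F(X_{n-1})+\Psi_n)+b_nV_n,\qquad n\ge1,\ X_0\in\mathbf R^d.\tag{1}$$

Here $V_n$ is the noise, $\Psi_n$ is a random bias, $b_n>0$, and

$$a_n>0,\qquad a_n\to0,\qquad t_n=\sum_{j=1}^na_j\to\infty.\tag{2}$$

The function $F$ vanishes at $\theta$ and has derivative $A$ there. The Robbins–Monro procedure ($b_n=a_n$) and the Kiefer–Wolfowitz procedure are of this form. With $\log t=\ln\max\{t,e\}$, put

$$\ell_n=\log t_n,\qquad c_n=(\ell_n/a_n)^{1/2},\qquad r_n=c_n/\ell_n=(a_n\ell_n)^{-1/2}.$$

Koval and Schwabe (2003) proved a law of the iterated logarithm (LIL) for general step lengths. They assumed that

$$\Big\|\sum_{j=1}^n(V_j-\Gamma_j)\Big\|=o(c_n)\quad\text{a.s.}\tag{3}$$

for nondegenerate centred i.i.d. Gaussian vectors $\Gamma_j$, and obtained

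$$\limsup_{n\to\infty}\frac{\|X_n-\theta\|}{b_nc_n}=(2\|Q\|)^{1/2}\quad\text{a.s.},\tag{4}$$

where $Q$ is the asymptotic covariance matrix. For martingale difference noise and regularly varying step lengths, Pelletier (1998) proved a LIL, and Mokkadem and Pelletier (2005) showed that the limit points form an ellipsoid. This line of work requires a conditional moment of order greater than $2/\alpha$ when $a_n$ has index $-\alpha$ (see also Mokkadem and Pelletier, 2007, Section 3.1). More recently, Nguyen et al. (2026) studied the moments needed for consistency, and Liu et al. (2026) gave upper bounds on the almost sure rate under Markovian noise.

The present paper removes the Gaussian approximation (3). We keep the regularity and stability conditions (6) and (7) below and assume $a_n\ell_n\to0$. For every i.i.d. noise we then decide whether the upper limit in (4) is finite, and we find all limit points of $(X_n-\theta)/(b_nc_n)$. No regularity of the tails and no monotonicity of the step lengths is needed. The limit points arise from a Gaussian fluctuation combined with large noise values, whose number may grow with $n$.

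Related effects are known for moving sums of real random variables. Lai (1974) and Gut et al. (2010) found exact moment conditions for regular window lengths, and Einmahl and Mason (1996) proved universal one-sided results. Gantert (1998) and Lanzinger and Stadtmüller (2000) showed how large summands affect the limit for semiexponential laws; our Corollary 2 is a counterpart of their results. The description of limit points by divergent series goes back to Kesten (1970); see also Einmahl and Kuelbs (2014).

Like Koval and Schwabe, we first treat the linear equation

$$Y_n=(I-a_nA)Y_{n-1}+b_nV_n,\qquad n\ge1,\ Y_0=0.\tag{5}$$

Section 2 states the result for (5) (Theorem 1). Section 3 contains the tools, of which the main one is a joint estimate for the small and the large noise values (Proposition 1). Section 4 proves Theorem 1. Section 5 deals with equation (1) and evaluates the limit set for particular step lengths.

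We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\lambda^*$ for the smallest real part of an eigenvalue of $A$. The *limit set* of a sequence is its set of limit points. The letter $C$ stands for finite constants which do not depend on $n$.

## 2. The limit set for the linear equation (5)

We impose the conditions

$$\lim_{n\to\infty}\frac1{a_n}\Big(1-\frac{b_n^2/a_n}{b_{n-1}^2/a_{n-1}}\Big)=\tau\in(-\infty,2\lambda^*),\tag{6}$$

$$b_n/b_{n-1}=1+O(a_n),\tag{7}$$

and, except for Gaussian noise,

$$a_n\ell_n\to0.\tag{8}$$

Let $I_n(T)=\{j\le n:\ t_n-t_j\le T\}$. The noise is compared with a sequence $(W_n)$ through

$$\max_{m\in I_n(1)}\Big\|\sum_{j=m}^n(V_j-W_j)\Big\|=o(c_n)\quad\text{a.s.}\tag{9}$$

The basic case is $V_n=W_n$. For a covariance matrix $D$ put

$$B=A-\frac\tau2I,\qquad Q=\int_0^\infty e^{-Bs}De^{-B^\top s}\,ds,\qquad \mathcal E=\{Q^{1/2}z:\ \|z\|^2\le2\}.$$

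For a random variable $\zeta\ge0$ define, with $m$ an integer and $\inf\emptyset=\infty$,

$$\pi_n(x)=\max_{1\le m\le\ell_n}\Big(\frac{\mathbf P(\zeta>xc_n/m)}{ma_n}\Big)^m,\qquad \beta(\zeta)=\inf\Big\{x>0:\ \sum_na_n\pi_n(x)<\infty\Big\}.\tag{10}$$

Now let $W$ be a square integrable random vector. Put $M_{nj}=c_j^{-1}e^{-B(t_n-t_j)}$ and

$$w_n(v,\varepsilon)=a_n^{-1}\min\{1,\|v\|/c_n\}\,\mathbf P(\|W-v\|\le\varepsilon\|v\|),\qquad \|v\|\ge r_n,\ 0<\varepsilon<\tfrac12.\tag{11}$$

A *configuration* in $I_n(T)$ is a finite, possibly empty, family of points $(j_i,v_i)$ with $j_i\in I_n(T)$ and $\|v_i\|\ge r_n$. Repetitions are allowed. Its *effect* is $\sum_iM_{nj_i}v_i$, its *mass* is $\sum_i\|v_i\|/c_n$, and its *weight* is $\prod_iw_n(v_i,\varepsilon)$.

Let $q_n(x,\varepsilon,T)$ be the supremum of the weights of the configurations whose effect is within $\varepsilon$ of $x$, with $\sup\emptyset=0$. Under (8) we have $q_n\le1$ for large $n$ (see (20)), and only such $n$ are included in the next series. For $\rho\ge0$, let $J_\rho$ be the set of $x$ for which there is a $T$ with

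$$\sum_na_nt_n^{-\rho}q_n(x,\varepsilon,T)=\infty\quad\text{for all }\varepsilon\in(0,\tfrac12).\tag{12}$$

The series $\sum a_nt_n^{-\rho}$ converges exactly for $\rho>1$. Hence the decreasing sets $J_\rho$ contain $0$ for $\rho\le1$ and are empty for $\rho>1$. Define

$$K=\text{closure of }\bigcup_{0\le\rho\le1}\big(\sqrt\rho\,\mathcal E+J_\rho\big).\tag{13}$$

Finally, a martingale difference sequence $(W_n,\mathcal F_n)$ is *dominated by* $\zeta$ if $\mathbf E\zeta^2<\infty$ and, for an a.s. finite $C_0$,

$$\mathbf P(\|W_n\|>s\mid\mathcal F_{n-1})\le C_0\,\mathbf P(\zeta>s),\qquad s\ge0,\ n\ge1.\tag{14}$$

We write $D_n=\mathbf E(W_nW_n^\top\mid\mathcal F_{n-1})$.

**Theorem 1.** *Assume (2), (6), (7) and (9). Put $U_n=Y_n/(b_nc_n)$ and $L=\limsup\|U_n\|$.*

*(a) Let (8) hold, and let the $W_n$ be independent copies of an arbitrary random vector $W$. Then $L$ is a.s. constant, and $L<\infty$ if and only if*

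$$\mathbf E\|W\|^2<\infty,\qquad \mathbf EW=0,\qquad\beta(\|W\|)<\infty.\tag{15}$$

*(b) In the setting of (a), let (15) hold and let $D$ be the covariance matrix of $W$. Then the limit set of $(U_n)$ is a.s. equal to $K$, and*

$$L=\max_{x\in K}\|x\|\ \ge\ \max\Big\{(2\|Q\|)^{1/2},\ \frac{\beta(\|W\|)}{8\sqrt d}\Big\}.$$

*The equality $L=(2\|Q\|)^{1/2}$ holds for every $A$ with $2\lambda^*>\tau$ if and only if $\beta(\|W\|)=0$.*

*(c) Let (8) hold. Let $(W_n)$ be a martingale difference sequence dominated by $\zeta$ with $\beta(\zeta)=0$, and let $D_n\to D$ a.s., where $D$ is nonrandom. Then the limit set of $(U_n)$ is a.s. equal to $\mathcal E$. The same conclusion holds without (8) if the $W_n$ are i.i.d. centred Gaussian vectors with covariance matrix $D$.*

Let us compare the assumptions with earlier ones. Condition (3) implies (9) with $W_n=\Gamma_n$. Thus the last sentence of (c) contains Theorem 1 of Koval and Schwabe (2003), without their requirements that $D$ be nonsingular and $b_n^2/a_n$ be monotone. Part (c) also covers the moment condition used for martingale noise; see the remark after Corollary 1.

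Condition (8) is natural for stochastic approximation. If $b_n/a_n$ is bounded away from zero, as in the two classical procedures, then the rate $b_nc_n$ can tend to zero only under (8). For non-Gaussian $W_n$ we make no claim when (8) fails.

Formula (13) has a simple interpretation. A Gaussian fluctuation reaches the boundary of $\sqrt\rho\,\mathcal E$ with probability about $t_n^{-\rho}$. The set $J_\rho$ consists of the displacements which large noise values can add to such a fluctuation infinitely often.

## 3. Auxiliary results

Conditions (2), (6) and (7) are in force from now on. They give $a_n/a_{n-1}=1+O(a_n)$ and $\ell_n/\ell_{n-1}=1+o(a_n)$. For fixed $T$, uniformly in $j\in I_n(T)$, the ratios $a_j/a_n$, $c_j/c_n$ and $r_j/r_n$ are therefore $\exp(O(t_n-t_j))$, and $\ell_j/\ell_n\to1$. The cardinality of $I_n(T)$ has exact order $1/a_n$, and

$$\|M_{nj}\|\le C/c_n,\qquad\|M_{nj}-M_{nk}\|\le C|t_j-t_k|/c_n,\qquad j,k\in I_n(T).\tag{16}$$

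Fix $\lambda>0$ with $\|e^{-Bs}\|\le Ce^{-\lambda s}$ for $s\ge0$. For a sequence of vectors put

$$[e_n]=\limsup_{n\to\infty}\max_{m\in I_n(1)}\Big\|\sum_{j=m}^ne_j\Big\|.$$

By summation by parts, $[x_n/c_n]$ and $\limsup c_n^{-1}\max_{m\in I_n(1)}\|\sum_{j=m}^nx_j\|$ bound each other up to a constant factor. In particular, (9) means $[(V_n-W_n)/c_n]=0$. The first lemma is a version of the noise criterion of Kushner and Clark (1978).

**Lemma 1.** *Let $u_n=(I-a_nB+a_nR_n)u_{n-1}+e_n$ with $\|R_n\|\to0$, and let $z_n=\sum_{j\le n}e^{-B(t_n-t_j)}e_j$. Then $[e_n]\le C\limsup\|u_n\|$. If $[e_n]<\infty$, then $\limsup\|z_n\|\le C[e_n]$ and $u_n-z_n\to0$. The constant depends only on $B$.*

**Proof.** Summing the recursion from $m$ to $n$ gives the first assertion. On the stretch $\{j:\ i\le t_n-t_j<i+1\}$, the matrices $e^{-B(t_n-t_j)}$ have norm and total variation at most $Ce^{-\lambda i}$. Summation by parts on each stretch gives the bound for $z_n$.

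Since $z_n=e^{-a_nB}z_{n-1}+e_n$ is bounded,

$$u_n-z_n=(I-a_nB+a_nR_n)(u_{n-1}-z_{n-1})+o(a_n).$$

Let $P$ be the positive definite solution of $B^\top P+PB=I$. In the norm $(x^\top Px)^{1/2}$, the matrix on the right eventually has norm at most $1-\lambda'a_n$ for some $\lambda'>0$. Hence $u_n-z_n\to0$ by (2). □

**Lemma 2.** *Let $E_n\in\mathcal F_n$ for a filtration $(\mathcal F_n)$.*

*(i) Suppose $\sum a_n\mathbf P(E_n)<\infty$ and $h>0$. Then a.s. there are only finitely many $m$ such that $E_n$ occurs for all $n$ with $m\in I_n(h)$.*

*(ii) Suppose $\mathbf P(E_n\mid\mathcal F_{\min I_n(T)-1})\ge f_n$, where the $f_n\ge0$ are nonrandom and $\sum a_nf_n=\infty$. Then a.s. $E_n$ occurs infinitely often.*

**Proof.** In (i) we have $\sum a_n1_{E_n}<\infty$ a.s., whereas $\sum_{n:\,m\in I_n(h)}a_n\to h$ as $m\to\infty$.

In (ii), let $n_k$ maximize $f_n$ subject to $k<t_n\le k+1$. Then $\sum f_{n_k}$ diverges along some residue class modulo $\lceil T\rceil+2$. Along this class the sets $I_{n_k}(T)$ are disjoint, so Lévy's conditional Borel–Cantelli lemma applies. □

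For the rest of this section we assume (8), and $(W_n)$ is dominated by $\zeta$ with a nonrandom $C_0$. Put $\eta(s)=\mathbf E\zeta^21\{\zeta>s\}$. For a fixed $R\ge1$ let

$$W_j'=W_j1\{\|W_j\|\le Rr_j\},\qquad W_j''=W_j-W_j',\qquad G_n=\sum_{j\le n}M_{nj}W_j'.$$

Let $\varphi_j(u)=\mathbf E(\exp(u^\top W_j')\mid\mathcal F_{j-1})$. For $\xi\in\mathbf R^d$ put

$$u_{nj}=\ell_nM_{nj}^\top\xi,\qquad\Phi_n(\xi)=\prod_{j\le n}\max\{1,\operatorname{ess\,sup}\varphi_j(u_{nj})\}.$$

Note that $\Phi_n(0)=1$.

**Lemma 3.** *(i) For every $C_1$ there are nonrandom $\varepsilon_j\to0$ such that, for $\|u\|\le C_1/r_j$,*

$$|\ln\varphi_j(u)-\tfrac12u^\top D_ju|\le\varepsilon_j\|u\|/r_j.\tag{17}$$

*Under the conditional law with density $\exp(u^\top W_j')/\varphi_j(u)$, both $W_j$ and $W_j'$ have uniformly bounded covariance matrices and means within $\varepsilon_j/r_j$ of $D_ju$.*

*(ii) If*

$$\operatorname{ess\,sup}\|D_n-D\|\to0,\tag{18}$$

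*then*

$$\ln\Phi_n(\xi)\le\ell_n\big(\tfrac12\xi^\top Q\xi+o(1)\big).\tag{19}$$

**Proof.** By (14), the conditional expectations of $\|W_j''\|^2$, $\|W_j''\|$ and $\|W_j'\|^3$ are uniformly $o(1)$, $o(1/r_j)$ and $o(r_j)$, respectively. For the last one, split at $\|W_j\|=r_j^{1/2}$. Since $|u^\top W_j'|\le C_1R$, Taylor's formula gives (i).

For (ii), write $s=t_n-t_j$. We have $\ell_n/\ell_j\le1+s$ and $c_jr_j=1/a_j$. Thus

$$r_j\|u_{nj}\|\le C(1+s)e^{-\lambda s},\qquad\|u_{nj}\|/r_j\le C\ell_na_je^{-\lambda s}.$$

The errors in (17), and those from replacing $D_j$ by $D$, therefore add up to $o(\ell_n)$. Finally, $\ell_n^{-1}\sum_ju_{nj}^\top Du_{nj}$ is a Riemann sum converging to $\xi^\top Q\xi$. □

We turn to the large values. By Chebyshev's inequality, for $s\ge1/\ell_n$,

$$\bar\omega_n(s):=a_n^{-1}\min\{1,s\}\,\mathbf P(\zeta>sc_n/2)\le\frac{\eta_n}{\ell_ns},\qquad\eta_n:=4\eta(r_n/2)+\frac1n\to0.\tag{20}$$

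If $\zeta=\|W\|$, then $w_n(v,\varepsilon)\le\bar\omega_n(\|v\|/c_n)$.

Divide each shell $\{2^i<\|v\|\le2^{i+1}\}$ into a bounded number of Borel *cells* $\Delta$ with marked points $v_\Delta\in\Delta$. Suppose that numbers $p_\Delta$ satisfy

$$\mathbf P(W_j\in\Delta\mid\mathcal F_{j-1})\le C_0p_\Delta,\qquad p_\Delta\le\mathbf P(\zeta>\|v_\Delta\|/2).$$

For given $n$, a *pattern* $k=(k_\Delta)$ is a finite multiset of cells with $\|v_\Delta\|\ge r_n$ and $p_\Delta>0$. Put

$$s_\Delta=\|v_\Delta\|/c_n,\qquad\omega_\Delta=a_n^{-1}\min\{1,s_\Delta\}p_\Delta\le\bar\omega_n(s_\Delta).$$

The pattern has mass $\sum k_\Delta s_\Delta$ and weight $\omega(k)=\prod\omega_\Delta^{k_\Delta}$. It *occurs* in $I_n(T)$ if, for each $\Delta$, at least $k_\Delta$ of the vectors $W_j''$, $j\in I_n(T)$, lie in $\Delta$.

The next estimate bounds a union over patterns by a single weight. Only a constant factor is lost. This is essential for $\rho=0$ in (12), where no power of $t_n$ is available to absorb errors.

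**Proposition 1.** *Fix $T,M,\delta>0$ and $\xi$. For all large $n$ and every family $\mathcal P$ of patterns of mass at most $M$,*

$$\mathbf E\big[\exp(\ell_n\xi^\top G_n);\ \text{some }k\in\mathcal P\text{ occurs in }I_n(T)\big]\le C\,\Phi_n(\xi)\sup\omega(k').\tag{21}$$

*The supremum is over the patterns $k'$ obtained from members of $\mathcal P$ by deleting points of total mass at most $\delta$. The constant does not depend on $\mathcal P$.*

**Proof.** For a single pattern, sum over the possible positions of its points. At these positions $W_j'=0$, so successive conditioning gives

$$\mathbf E\big[\exp(\ell_n\xi^\top G_n);\ k\text{ occurs}\big]\le\Phi_n(\xi)\prod_\Delta\frac{(Cp_\Delta/a_n)^{k_\Delta}}{k_\Delta!}.\tag{22}$$

We may assume $\delta<1$. Put $\gamma=\delta/(2M+2)$, and call a cell *small* if $s_\Delta<\gamma$ and *big* otherwise. By (20), $\omega_\Delta\le\eta_nr_n/\|v_\Delta\|$. Summing over the shells shows that $\sum_\Delta\omega_\Delta^{\gamma/2}\to0$.

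From $k\in\mathcal P$ delete all small cells with $k_\Delta s_\Delta<\omega_\Delta^{\gamma/2}$. For large $n$ this removes mass at most $\gamma$. The reduced pattern occurs whenever $k$ does. Denote its big and small parts by $k^b$ and $k^s$.

Since $m!\ge(m/e)^m$, the factor in (22) of a remaining small cell is, for large $n$, at most

$$\Big(\frac{C\omega_\Delta}{k_\Delta s_\Delta}\Big)^{k_\Delta}\le\big(C\omega_\Delta^{1-\gamma/2}\big)^{k_\Delta}\le\omega_\Delta^{(1-\gamma)k_\Delta}.$$

There are at most $M/\gamma$ big points, and each contributes at most $C\omega_\Delta/\gamma$. For the reduced pattern, the right side of (22) is therefore at most

$$C\,\Phi_n(\xi)\ \omega(k^b)\,\omega(k^s)^{1-2\gamma}\ \omega(k^s)^\gamma.\tag{23}$$

Give each point of $k^s$ the cost $-\ln\omega_\Delta>0$, and order these points by decreasing ratio of cost to mass. Delete the shortest initial segment carrying at least the fraction $2\gamma$ of the cost. Without its last point, this segment carries less than the fraction $2\gamma$ of the cost, and hence less than that fraction of the mass. So its mass is at most $2\gamma M+\gamma$.

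The pattern $k'$ which remains, including $k^b$, has lost mass at most $\delta$ in all. It satisfies $\omega(k^b)\omega(k^s)^{1-2\gamma}\le\omega(k')$.

It remains to sum (23) over the distinct reduced patterns. The number of possible $k^b$ is bounded, and

$$\sum_{k^s}\omega(k^s)^\gamma\le\prod_\Delta(1-\omega_\Delta^\gamma)^{-1}\to1.$$

This proves (21). □

**Lemma 4.** *Fix $x>0$. For large $n$, any finitely many numbers $s_i\ge1/\ell_n$ with $\sum s_i\ge8x$ satisfy $\prod_i\bar\omega_n(s_i)\le\pi_n(x)+t_n^{-2}$.*

**Proof.** All factors are at most $\eta_n<1$. Let $s$ be an $s_i$ which maximizes $\bar\omega_n(s_i)^{1/s_i}$, and put $m=\lceil2x/s\rceil$. If $m=1$, the product is at most $\bar\omega_n(s)\le\pi_n(x)$.

If $m\ge2$, then $m\le4x/s$, so the product is at most $\bar\omega_n(s)^{8x/s}\le\bar\omega_n(s)^{2m}$. For $m>\ell_n$ this is at most $\eta_n^{2\ell_n}\le t_n^{-2}$. For $m\le\ell_n$ we use $\bar\omega_n(s)\le4x\,\mathbf P(\zeta>xc_n/m)/(ma_n)$ and obtain the bound $(4x\eta_n)^m\pi_n(x)\le\pi_n(x)$. □

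**Lemma 5.** *Let $\beta=\beta(\zeta)<\infty$. There is an $R_0$ such that, for $R\ge R_0$ and $0<h\le1$, a.s.*

$$\limsup_{n\to\infty}\max_{m\in I_n(h)}\Big\|\sum_{j=m}^n\frac{W_j'}{c_j}\Big\|\le C\sqrt h,\qquad\limsup_{n\to\infty}\sum_{j\in I_n(1)}\frac{\|W_j''\|}{c_j}\le C\beta.\tag{24}$$

*Here $C$ depends only on $d$, $\sigma^2=C_0\mathbf E\zeta^2$ and $(a_n)$. In particular, $[W_n/c_n]\le C(1+\beta)$ a.s.*

**Proof.** For large $n$, the set $I_n(h)$ lies in a block $\{j:\ kh<t_j\le(k+2)h\}$. Let $e$ be a signed coordinate vector, and put $u_j=h^{-1/2}(\ln k)e/c_j$ on this block. By (17), all partial sums of $\ln\varphi_j(u_j)$ in the block are at most $(\sigma^2+o(1))\ln k$.

Apply the maximal inequality to the martingale $\prod_j\exp(u_j^\top W_j')/\varphi_j(u_j)$. The probability that an initial partial sum of $e^\top W_j'/c_j$ in the block exceeds $(\sigma^2+2)\sqrt h$ is at most $k^{-2+o(1)}$. The first bound follows by the Borel–Cantelli lemma.

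For the second bound, take whole shells as cells, with $\|v_\Delta\|=2^{i+1}$ and $p_\Delta=\mathbf P(\zeta>2^i)$. Choose $R_0$ and $C_2$ such that $R_0r_j\ge r_n$ and $C_2^{-1}\le c_j/c_n\le C_2$ on $I_n(2)$. Let $x>\beta$. The term $m=1$ in (10) shows that $\sum\mathbf P(\zeta>xc_j)<\infty$. Hence $\|W_j\|\le xc_j$ eventually.

Suppose that $m$ is large and $\sum_{j\in I_m(1)}\|W_j''\|/c_j>9C_2x$. Then, for every $n$ with $m\in I_n(1)$, a pattern of mass between $9x$ and $9x+2C_2x$ occurs in $I_n(2)$. By Proposition 1 with $\xi=0$ and $\delta=x$, and by Lemma 4, this last event has probability at most $C(\pi_n(x)+t_n^{-2})$. Lemma 2(i) completes the proof. □

**Lemma 6.** *Let the $W_n$ be independent copies of a centred, square integrable $W$, and fix $T$. There is a $\kappa>0$ with the following property for large $n$. Let $N\subset I_n(T)$, let $p=\mathbf P(W\in\Delta)$ for a Borel set $\Delta$, and suppose that $p\,\#N\le1/4$ and $\#N\le\kappa y^2c_n^2$, where $y>0$. Then, with probability at least $p\,\#N/2$, there is a $j\in N$ such that*

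$$W_j\in\Delta,\qquad\Big\|\sum_{l\in N\setminus\{j\}}M_{nl}W_l\Big\|\le y.$$

**Proof.** For each $j$, require in addition that $W_l\notin\Delta$ for all other $l\in N$. The resulting events are disjoint. By independence, (16) and Chebyshev's inequality, each has probability at least $p(1-1/4-C\kappa)\ge p/2$. □

## 4. Proof of Theorem 1

Put $Z_n=\sum_{j\le n}M_{nj}W_j$. By (6), $b_{n-1}c_{n-1}/(b_nc_n)=1+\tau a_n/2+o(a_n)$. Hence $U_n$ and $Z_n$ satisfy recursions as in Lemma 1, with inputs $V_n/c_n$ and $W_n/c_n$. Together with (9), that lemma shows that a.s.

$$(U_n)\text{ is bounded if and only if }(Z_n)\text{ is, and then }U_n-Z_n\to0.\tag{25}$$

So it suffices to study $Z_n$. We distinguish three cases.

- **(I)** The $W_n$ are i.i.d. and satisfy (15). Here $\zeta=\|W\|$.
- **(M)** The $W_n$ are dominated by $\zeta$ with a nonrandom $C_0$, $\beta(\zeta)=0$, and (18) holds.
- **(G)** The $W_n$ are i.i.d. centred Gaussian vectors.

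Condition (8) is assumed in (I) and (M). In (G) we put $W_j'=W_j$, $W_j''=0$ and $\beta=0$. Lemma 3(i) then holds with $\varepsilon_j=0$, so the proofs of (19) and of the first bound in (24) apply without (8).

Let $H_n=\sum_{j\in I_n(T)}M_{nj}W_j''$. In all three cases, Lemma 1 and (24) show that $Z_n$, $G_n$ and $H_n$ are a.s. bounded. Summing the recursion for $G_n$ gives

$$\limsup_{n\to\infty}\max_{m\in I_n(h)}\|G_n-G_m\|\le C\sqrt h\quad\text{a.s.}\tag{26}$$

Splitting the past into stretches of unit length gives

$$\limsup_{n\to\infty}\|Z_n-G_n-H_n\|\le C\beta e^{-\lambda T}\quad\text{a.s.},\tag{27}$$

with $C$ independent of $T$ and of $R\ge R_0$.

**Lemma 7.** *The limit set of $(Z_n)$ is a.s. contained in $K$ in case (I), and in $\mathcal E$ in cases (M) and (G).*

**Proof.** The support function of $\sqrt\rho\,\mathcal E$ is $(2\rho\,\xi^\top Q\xi)^{1/2}$. Therefore, if $\rho>0$ and $g\notin\sqrt\rho\,\mathcal E$, there is a $\xi$ with

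$$\xi^\top g-\tfrac12\xi^\top Q\xi>\rho.\tag{28}$$

In cases (M) and (G) we have $Z_n-G_n\to0$. For $g\notin\mathcal E$ choose $\rho>1$ and $\xi$ satisfying (28). By (19), $\mathbf P(\|G_n-g\|\le2\delta)\le t_n^{-\rho}$ for small $\delta$ and large $n$. By (26) and Lemma 2(i), $G_n$ visits the $\delta$-neighbourhood of $g$ only finitely often. Countably many such neighbourhoods cover the complement of $\mathcal E$.

In case (I), fix $T\ge1$ and take $R\ge R_0$ so large that $Rr_j\ge2r_n$ on $I_n(T+1)$. Let $g+x\notin K$. We choose $\rho$ and $\xi$ as follows.

- If $x\notin J_0$, put $\rho=0$ and $\xi=0$.
- Otherwise let $\rho_0=\sup\{\rho:\ x\in J_\rho\}\le1$. Then $x+\sqrt{\rho_0}\,\mathcal E\subset K$, so $g\notin\sqrt\rho\,\mathcal E$ for some $\rho>\rho_0$. Choose $\xi$ as in (28).

In both cases $x\notin J_\rho$. Hence there is an $\varepsilon$ with

$$\sum_na_nt_n^{-\rho}q_n(x,\varepsilon,T+1)<\infty.\tag{29}$$

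For $0<\delta\le\varepsilon$, divide the $i$th shell into cells of diameter at most $\delta2^i$, and put $p_\Delta=\mathbf P(W\in\Delta)$. Then $\omega_\Delta\le w_n(v_\Delta,\varepsilon)$. Choose $h\le\delta$ such that the right side of (26) is less than $\delta$.

Suppose that $m$ is large, $\|G_m-g\|<\delta$ and $\|H_m-x\|<\delta$. Let $n$ satisfy $m\in I_n(h)$. Then $\|G_n-g\|\le2\delta$. Replace each nonzero $W_j''$, $j\in I_m(T)$, by the marked point of its cell. This gives a configuration in $I_n(T+1)$. By (24), its mass is at most a constant $M$. By (16), its effect is within $C_3\delta$ of $x$. Neither $M$ nor $C_3$ depends on $\delta$.

Let $\mathcal P_n$ consist of all patterns of mass at most $M$ whose marked points can be given indices in $I_n(T+1)$ so that the effect is within $C_3\delta$ of $x$. We have shown that the event

$$E_n=\{\|G_n-g\|\le2\delta,\ \text{some }k\in\mathcal P_n\text{ occurs in }I_n(T+1)\}$$

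holds for all $n$ with $m\in I_n(h)$.

Deleting mass at most $\delta$ changes an effect by at most $C\delta$. So, for small $\delta$, Proposition 1 gives

$$\mathbf P(E_n)\le Ce^{-\ell_n(\xi^\top g-2\delta\|\xi\|)}\Phi_n(\xi)\,q_n(x,\varepsilon,T+1)\le Ct_n^{-\rho}q_n(x,\varepsilon,T+1).$$

The last step uses (19) and (28), or $\Phi_n(0)=1$ when $\rho=0$. By (29) and Lemma 2(i), a neighbourhood of $(g,x)$ is visited by $(G_m,H_m)$ only finitely often.

A countable covering now shows that a.s. every limit point $(g,x)$ of the bounded sequence $(G_n,H_n)$ satisfies $g+x\in K$. Letting $T\to\infty$ in (27) proves the lemma. □

**Lemma 8.** *The limit set of $(Z_n)$ a.s. contains $K$ in case (I), and $\mathcal E$ in cases (M) and (G).*

**Proof.** Consider case (I). Let $x\in J_\rho$, and let $\xi=0$ or $\xi^\top Q\xi<2\rho$. The points $Q\xi+x$ are dense in $K$. By separability it suffices to show that each is a.s. a limit point. Let (12) hold with $T_0$, and fix $T\ge T_0+1$ and $\varepsilon$. Constants $C$ below may depend on $T$, but not on $\varepsilon$ or $\delta$.

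*Choice of configurations.* Fix $x_0>\beta$ and put $M=8x_0$. Whenever $q_n(x,\varepsilon,T_0)>2(\pi_n(x_0)+t_n^{-2})$, choose a configuration in $I_n(T_0)$ with effect within $\varepsilon$ of $x$ and weight $f_n\ge q_n(x,\varepsilon,T_0)/2$. For other $n$ put $f_n=0$. Then

$$\sum_na_nt_n^{-\rho}f_n=\infty.\tag{30}$$

Let $n$ be large with $f_n>0$. By Lemma 4, the chosen configuration has mass less than $M$. If it has $m$ points, delete the $\lfloor\varepsilon m\rfloor$ points of smallest norm. Their mass is at most $\varepsilon M$. The remaining points $(j_i,v_i)$ have effect within $C\varepsilon$ of $x$. By (20), their weight is at least $\eta_n^{-\lfloor\varepsilon m\rfloor}f_n$.

*The large values.* Put $s_i=\|v_i\|/c_n\ge1/\ell_n$, and fix a small $\delta\le\min\{\varepsilon,\kappa\varepsilon^2/2\}$. Successively let $N_i$ consist of the $\lceil\delta s_i/a_n\rceil$ largest unused indices not exceeding $j_i$. By (8),

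$$\#N_i\le2\delta s_i/a_n\le2\delta s_i^2c_n^2.$$

At most $2\delta M/a_n$ indices are used. Thus $N_i\subset I_n(T)$ and $|t_j-t_{j_i}|\le C\delta$ on $N_i$.

Apply Lemma 6 to $N_i$, with $y=\varepsilon s_i$ and $\Delta=\{v:\ \|v-v_i\|\le\varepsilon\|v_i\|\}$. Its first hypothesis holds because $p\,\#N_i\le2\delta(1+M)\eta_n$. Using (16), we find that

$$\Big\|\sum_{j\in N_i}M_{nj}W_j-M_{nj_i}v_i\Big\|\le C\varepsilon s_i$$

with probability at least $\delta w_n(v_i,\varepsilon)/2$. These events are independent. Once $\eta_n\le(\delta/2)^{1/\varepsilon}$, they all occur with probability at least

$$(\delta/2)^m\eta_n^{-\lfloor\varepsilon m\rfloor}f_n\ge(\delta/2)^{1/\varepsilon}f_n.\tag{31}$$

*The Gaussian fluctuation.* We use Cramér's change of measure on $N=I_n(T)\setminus\bigcup N_i$. Put

$$S=\sum_{j\in N}M_{nj}W_j,\qquad S'=\sum_{j\in N}M_{nj}W_j',\qquad\tilde Q_n=\ell_n\sum_{j\in N}M_{nj}DM_{nj}^\top.$$

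Let $Q_T$ be the integral defining $Q$, restricted to $[0,T]$. Then $\|\tilde Q_n-Q_T\|\le C\delta+o(1)$ and $\xi^\top\tilde Q_n\xi\le\xi^\top Q\xi+o(1)$.

Condition on the past before $I_n(T)$, and let $\tilde{\mathbf P}$ have density $e^\Lambda$, where

$$\Lambda=\sum_{j\in N}\big(u_{nj}^\top W_j'-\ln\varphi_j(u_{nj})\big)=\ell_n\big(\xi^\top S'-\tfrac12\xi^\top\tilde Q_n\xi+o(1)\big).$$

By Lemma 3(i), under $\tilde{\mathbf P}$ the predictable parts of $S$ and $S'$ are $\tilde Q_n\xi+o(1)$, and their martingale parts have second moments $O(1/\ell_n)$. These estimates are uniform in the past.

Hence, for large $n$, with $\tilde{\mathbf P}$-probability at least $1/2$ we have both $\|S-Q_T\xi\|\le C\varepsilon$ and $\Lambda\le\rho\ell_n$. For $\xi=0$ the latter holds because $\Lambda=0$. Consequently,

$$\mathbf P\big(\|S-Q_T\xi\|\le C\varepsilon\mid\mathcal F_{\min I_n(T)-1}\big)\ge\tfrac12t_n^{-\rho}.\tag{32}$$

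*Conclusion.* The events in (31) and (32) involve disjoint sets of indices and are independent. By (30) and Lemma 2(ii), a.s.

$$\Big\|\sum_{j\in I_n(T)}M_{nj}W_j-Q_T\xi-x\Big\|\le C\varepsilon\quad\text{infinitely often}.$$

The sum differs from $Z_n$ by at most $C'e^{-\lambda T}\sup_m\|Z_m\|$, with $C'$ independent of $T$. Let $\varepsilon\to0$ and then $T\to\infty$.

In cases (M) and (G), take $\rho=1$, $x=0$, the empty configuration and $f_n=1$. Only (32) is then needed, and its proof does not use independence. □

**Lemma 9.** *Assume (8), and let the $W_n$ be independent copies of $W$. Then $L'=\limsup\|Z_n\|$ is a.s. constant. If $L'<\infty$, then $\mathbf E\|W\|^2<\infty$, $\mathbf EW=0$ and $\beta(\|W\|)\le8\sqrt d\,L'$.*

**Proof.** The first assertion follows from Kolmogorov's zero–one law. Suppose $L'<\infty$. Let $n_k$ be the first index with $t_n\ge2k$, and put $\nu_k=\#I_{n_k}(1)$. These sets are eventually disjoint, and $\nu_k/\ln k\to\infty$ by (8). Lemma 1 gives

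$$\limsup_{k\to\infty}(\nu_k\ln k)^{-1/2}\Big\|\sum_{j\in I_{n_k}(1)}W_j\Big\|\le CL'\quad\text{a.s.}\tag{33}$$

To obtain finite variance we use the truncation argument of Feller (1968). Let $S_\nu$ be a sum of $\nu$ independent copies of a symmetrized coordinate of $W$. By (33) and the Borel–Cantelli lemma,

$$\sum_k\mathbf P\big(|S_{\nu_k}|>y(\nu_k\ln k)^{1/2}\big)<\infty$$

for some $y>0$. If the summands have infinite variance, truncate them symmetrically so that their variance $\sigma^2$ exceeds $y^2$. Call the resulting sums $\bar S_\nu$. Changing the signs of the discarded summands preserves the law, so $\mathbf P(|\bar S_\nu|>z)\le2\mathbf P(|S_\nu|>z)$.

For bounded centred i.i.d. summands, $\ln\mathbf P(\bar S_\nu>z\sqrt\nu)\sim-z^2/(2\sigma^2)$ when $z\to\infty$ and $z=o(\sqrt\nu)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). The terms of the series are therefore at least $1/k$ for large $k$, a contradiction. Thus $\mathbf E\|W\|^2<\infty$. The weak law of large numbers and (33) now give $\mathbf EW=0$.

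Next let $0<x<\beta(\|W\|)$, and fix a small $\delta>0$. For given $n$, let $m$ attain the maximum in (10), and write $\pi_n(x)=p^m$. Chebyshev's inequality gives $p\le\eta(xr_n)/x^2\to0$. For some signed coordinate vector $e$, the set

$$\Delta=\{v:\ \|v\|>xc_n/m,\ e^\top v\ge\|v\|/\sqrt d\}$$

has probability between $ma_np/(2d)$ and $ma_np$.

Take $\lceil m/2\rceil$ adjacent blocks of $\lceil\delta/(ma_n)\rceil$ indices each, filling an interval $(k,n]$. Then $t_n-t_k\le C\delta$, and each block has at most $2\delta c_n^2/m^2$ elements. Put $y=x/(4m\sqrt d)$. For small $\delta$, (16) gives $e^\top M_{nj}v\ge3y$ for $v\in\Delta$ and $k<j\le n$.

By Lemma 6, each block contributes at least $2y$ to $\sum e^\top M_{nj}W_j$ with probability at least $\delta p/(4d)$. Once $p\le\delta/(4d)$, it follows that

$$\mathbf P\Big(\Big\|\sum_{k<j\le n}M_{nj}W_j\Big\|\ge\frac x{4\sqrt d}\Big)\ge\Big(\frac{\delta p}{4d}\Big)^{\lceil m/2\rceil}\ge\frac\delta{4d}\,\pi_n(x).$$

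Since $\sum a_n\pi_n(x)=\infty$, these events occur infinitely often by Lemma 2(ii). The sum inside the norm equals $Z_n-e^{-B(t_n-t_k)}Z_k$. Hence $(2+C\delta)L'\ge x/(4\sqrt d)$. Let $\delta\to0$ and $x\uparrow\beta(\|W\|)$. □

**Proof of Theorem 1.** Part (a), and the formulas for the limit set and for $L$ in (b), follow from (25) and Lemmas 7–9.

If $\beta(\|W\|)=0$, the i.i.d. sequence also falls under (M), so $K=\mathcal E$ for every admissible $A$. Conversely, $A=\mu I$ gives $Q=D/(2\mu-\tau)\to0$ as $\mu\to\infty$. If $L=(2\|Q\|)^{1/2}$ for all these matrices, Lemma 9 forces $\beta(\|W\|)=0$.

The Gaussian assertion in (c) is case (G). For the martingale assertion, let $\varepsilon>0$. By Egorov's theorem there are a constant $C_0'\ge1$ and numbers $\delta_n\to0$ such that, with probability at least $1-\varepsilon$, both (14) with $C_0'$ and $\|D_n-D\|\le\delta_n$ hold for all $n$. Let $\Omega_n\in\mathcal F_{n-1}$ be the event that both hold at index $n$.

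Outside $\Omega_n$, replace $W_n$ by the $n$th term of an independent auxiliary sequence of bounded centred i.i.d. vectors with covariance matrix $D$. The new sequence is dominated by $\max\{\zeta,s_0\}$ for a constant $s_0$. This change of $\zeta$ does not affect $\beta$, because $r_n\to\infty$. So case (M) applies. The sequence $(Z_n)$ is unchanged on $\bigcap\Omega_n$, and $\varepsilon$ is arbitrary. □

## 5. The limit set for the nonlinear equation (1)

**Theorem 2.** *Assume (2), (6), (7), and $F(x)=A(x-\theta)+o(\|x-\theta\|)$ as $x\to\theta$. Let $\Omega_0$ be the event on which $X_n\to\theta$, the relation in (9) holds, and*

$$\|\Psi_n\|=o(\|X_{n-1}-\theta\|+b_nc_n).\tag{34}$$

*Put $U_n=(X_n-\theta)/(b_nc_n)$. The following statements hold a.s. on $\Omega_0$.*

*(a) If (8) holds and the $W_n$ are independent copies of $W$, then $(U_n)$ is bounded if and only if (15) holds. In that case its limit set is $K$.*

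*(b) Under either set of assumptions in Theorem 1(c), the limit set of $(U_n)$ is $\mathcal E$.*

**Proof.** On $\Omega_0$ we can write $F(X_{n-1})+\Psi_n=(A+R_n')(X_{n-1}-\theta)+o(b_nc_n)$ with matrices $R_n'\to0$. Thus $U_n$ satisfies the recursion of Lemma 1 with $e_n=V_n/c_n+o(a_n)$. Since $[e_n-W_n/c_n]=0$, relation (25) holds on $\Omega_0$. The results for $(Z_n)$ in Section 4 complete the proof. □

As in earlier work, consistency is a hypothesis here. Condition (34) is implied by each of the conditions (54) and (55) of Koval and Schwabe (2003), so their Theorem 2 is included. We now evaluate our conditions for two families of step lengths.

**Corollary 1.** *In Theorem 2 let $a_n=an^{-\alpha}$, where $a>0$ and $0<\alpha\le1$. Consider the condition*

$$\mathbf E\,\zeta^{2/\alpha}(\log\zeta)^{-1/\alpha}<\infty\quad(\alpha<1),\qquad\mathbf E\,\zeta^2<\infty\quad(\alpha=1).\tag{35}$$

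*If the martingale differences $W_n$ are dominated by such a $\zeta$ and $D_n\to D$ a.s. with $D$ nonrandom, then the limit set is $\mathcal E$ a.s. on $\Omega_0$. If the $W_n$ are i.i.d. and $\zeta=\|W\|$ violates (35), then $(U_n)$ is a.s. unbounded on $\Omega_0$.*

**Proof.** Let $\alpha<1$. Then $c_n$ has order $(n^\alpha\log n)^{1/2}$. For each $x>0$, (35) is therefore equivalent to $\sum\mathbf P(\zeta>xc_n)<\infty$, which is the contribution of $m=1$ in (10). Condition (35) also gives $\mathbf P(\zeta>xr_n)\le n^{-1+o(1)}$. The terms with $m\ge2$ then contribute at most $n^{\alpha-2+o(1)}$ to $a_n\pi_n(x)$. So $\beta(\zeta)=0$ under (35), and $\beta(\zeta)=\infty$ otherwise.

Let $\alpha=1$ and $\mathbf E\zeta^2<\infty$. The fractions in (10) are eventually at most one, so

$$a_n\pi_n(x)\le\frac{\mathbf E\,\zeta1\{\zeta>xr_n\}}{xc_n}.$$

Since $\sum_{n\le N}c_n^{-1}\le Cr_N$, the series converges for every $x>0$. Both assertions now follow from Theorem 2. □

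**Remark.** For i.i.d. noise and these step lengths, the value (4) can also be obtained from (3) and known strong invariance principles. For martingale noise, (35) is weaker than a bounded conditional moment of order $p>2/\alpha$.

That moment condition is covered by Theorem 1(c) for every admissible regularly varying $a_n$ of index $-\alpha\in[-1,0)$. Indeed, take $\mathbf P(\zeta>s)=\min\{1,s^{-p}\}$. Then $a_n\pi_n(x)\le\mathbf P(\zeta>xr_n)=n^{-p\alpha/2+o(1)}$ for large $n$.

For logarithmic step lengths, $K$ can differ from $\mathcal E$.

**Corollary 2.** *In Theorem 2(a) let $a_n=b_n=(\log n)^{-\alpha}$ with $\alpha>1$, so that $\tau=0$. Put $\gamma=2/(1+\alpha)$. Then (15) holds if and only if $\mathbf EW=0$ and $\mathbf E\exp(\delta\|W\|^\gamma)<\infty$ for some $\delta>0$. Assume this, and define*

$$g_u(v)=\sup_{s\ge0}u^\top e^{-As}v,\qquad k(u)=\inf\{k>0:\ \mathbf E\exp((g_u(W)/k)^\gamma)<\infty\}.$$

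*(i) Almost surely on $\Omega_0$,*

$$\limsup_{n\to\infty}\,(\log n)^{(\alpha-1)/2}\|X_n-\theta\|=\sup_{\|u\|=1}\ \max_{0\le\rho\le1}\Big\{(2\rho\,u^\top Qu)^{1/2}+(1-\rho)^{1/\gamma}k(u)\Big\}.$$

*(ii) Suppose also that $W$ has a density $f$ with $-\ln f(v)\sim\psi(v)$ as $\|v\|\to\infty$, where $\psi$ is continuous, positive off the origin and positively homogeneous of degree $\gamma$. Then $K$ is the closure of the set of finite sums*

$$Q^{1/2}z+\sum_ie^{-As_i}y_i\qquad\text{with}\quad s_i\ge0,\quad\tfrac12\|z\|^2+\sum_i\psi(y_i)\le1.$$

**Proof.** Here $t_n=n^{1+o(1)}$, $c_n^\gamma\sim\log n$, $r_n\sim(\log n)^{(\alpha-1)/2}$, and $c_j/c_n\to1$ uniformly on $I_n(T)$.

If $\beta(\|W\|)<\infty$, the term $m=1$ in (10) yields the exponential moment. Conversely, that moment bounds the fraction in (10) by $\exp(-\frac\delta2(xc_n/m)^\gamma)$ for large $n$. As $\gamma<1$, we get $\pi_n(x)\le\exp(-\frac\delta2(xc_n)^\gamma)$, which is summable for large $x$.

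For (i) it suffices, by (13), to prove

$$\sup_{x\in J_\rho}u^\top x=(1-\rho)^{1/\gamma}k(u),\qquad0\le\rho\le1.\tag{36}$$

Let $k(u)<k_1<k_2$. The function $g_u$ is nonnegative and Lipschitz. By Markov's inequality, $\mathbf P(\|W-v\|\le\varepsilon\|v\|)$ is bounded by each of

$$C\exp\big(-(g_u(v)/k_1)^\gamma+C(\varepsilon\|v\|)^\gamma\big)\qquad\text{and}\qquad C\exp\big(-\delta(\|v\|/2)^\gamma\big).$$

Take their geometric mean, with weight $(k_1/k_2)^\gamma$ on the first. For small $\varepsilon$ and large $n$ this gives $w_n(v,\varepsilon)\le\exp(-(g_u(v)/k_2)^\gamma)$ for all $\|v\|\ge r_n$. If $u^\top x>\varepsilon$, subadditivity of $s^\gamma$ now yields

$$q_n(x,\varepsilon,T)\le n^{-((u^\top x-\varepsilon)/k_2)^\gamma+o(1)}.$$

By (12), this proves "$\le$" in (36).

For the reverse inequality we may assume $\rho<1$ and $k(u)>0$. Let $0<k<k(u)$ and $z=(1-\rho)^{1/\gamma}k$. Since $\sum_{n:\,c_n\le s}t_n^{-\rho}=\exp((1-\rho+o(1))s^\gamma)$, we have

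$$\sum_nt_n^{-\rho}\,\mathbf P(g_u(W)\ge zc_n)=\infty.$$

On the other hand, $\sum\mathbf P(\|W\|>Mc_n)<\infty$ for some $M$. By compactness there is a $y$ with $g_u(y)\ge z$ such that $\sum t_n^{-\rho}\mathbf P(\|W-c_ny\|\le\varepsilon c_n\|y\|)=\infty$ for every $\varepsilon>0$. The one-point configurations $(j,c_ny)$ show that $e^{-As}y\in J_\rho$ for every $s\ge0$. This proves (36).

For (ii), the ratio $-\ln w_n(v,\varepsilon)/\psi(v)$ tends to one, uniformly in $\|v\|\ge r_n$, as first $n\to\infty$ and then $\varepsilon\to0$. So a configuration has weight $n^{-(1+o(1))\sum\psi(y_i)}$ in the same sense, where $y_i=v_i/c_{j_i}$.

Let $\mathcal A$ be the set of finite sums $\sum e^{-As_i}y_i$ with $s_i\ge0$ and $\sum\psi(y_i)\le1$. It is bounded because $\gamma<1$. By (12), $J_\rho$ contains $\sigma^{1/\gamma}\mathcal A$ for $0\le\sigma<1-\rho$, and lies in the closure of $\sigma^{1/\gamma}\mathcal A$ for $\sigma>1-\rho$. Inserting this in (13) gives (ii). □

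**Example 1.** In Corollary 2 take $d=1$, $A=D=1$, $\alpha=3$ and $k(1)=k(-1)=k$. The upper limit is $\max_\rho\{\sqrt\rho+k(1-\rho)^2\}$, whereas (4) would give $1$.

For $k=1$, the choice $\rho=1/16$ shows that it is at least $289/256$. Thus (4) can fail for noise with finite moments of all orders.

For $0<k\le1/2$ the upper limit equals $1$. Yet (3) is impossible for $V_n=W_n$, since $\limsup|W_n|/c_n>0$. So, for a fixed $A$, (3) is not necessary for (4).

Now take $d=2$, $A=I$ and $\psi(y)=|y_1|^\gamma+|y_2|^\gamma$. Since $\psi$ is subadditive, $\{\psi\le1\}\subset K\subset\mathcal E+\{\psi\le1\}$. For small $D$, the set $K$ contains $(1,0)$ and $(0,1)$ but not their midpoint, so it is not convex.

**Example 2.** The terms with $m\ge2$ in (10) cannot be omitted, even for monotone step lengths. Let $N_k=2^{3^k}$, $d=A=1$ and $b_n=a_n$. In stage $k\ge1$, let $1/a_n$ rise from $N_{k-1}$ to $N_k$ in steps of $1/k$ and then stay constant for $N_k^2$ steps. At the end of this stage $t_n\sim N_k$. Conditions (2) and (6)–(8) hold with $\tau=0$.

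Let $W$ be symmetric with $\mathbf P(|W|=N_k^{1/2})=1/(k^3N_k)$ for $k\ge1$, and $W=0$ otherwise. Then $\mathbf EW^2<\infty$. For fixed $x>0$ and large $k$, at most $2kN_k$ indices satisfy $xc_n<N_k^{1/2}$. Hence $\sum\mathbf P(|W|>xc_n)<\infty$ for every $x>0$.

However, on the second half of the $k$th constant stretch, the choice $m=\lceil2x\ell_n^{1/2}\rceil$ gives $\pi_n(x)\ge(k^3m)^{-m}=N_k^{-o(1)}$. The $a_n$ on this half add up to $N_k/2$. Therefore $\beta(|W|)=\infty$, and the normalized error is unbounded.

We close by verifying (9) for the Robbins–Monro procedure with state-dependent noise,

$$X_n=X_{n-1}-a_n\big(F(X_{n-1})-V(X_{n-1},\chi_n)\big).$$

Here the data $\chi_n$ are i.i.d. and $\mathbf EV(x,\chi_1)=0$. Assume (8), and put $V_n=V(X_{n-1},\chi_n)$ and $W_n=V(\theta,\chi_n)$. Suppose that, near $\theta$,

$$\|V(x,\chi)-V(\theta,\chi)\|\le\nu(x)\,\zeta(\chi),$$

where $\nu(x)\to0$ as $x\to\theta$, $\mathbf E\zeta(\chi_1)^2<\infty$ and $\beta(\zeta(\chi_1))<\infty$.

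Given $\delta>0$, choose a neighbourhood $O$ of $\theta$ on which this bound holds with $\delta$ in place of $\nu(x)$. The martingale differences $\delta^{-1}(V_n-W_n)1\{X_{n-1}\in O\}$ are dominated by $\zeta(\chi_1)$ with $C_0=1$. By Lemma 5, $[(V_n-W_n)/c_n]\le C\delta$ a.s. on $\{X_n\to\theta\}$, with $C$ independent of $\delta$. Thus (9) holds on this event, and Theorem 2(a) applies with $W=V(\theta,\chi_1)$.
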